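# Newton Hard Thresholding in Input-Sparsity Time under Sparse Eigenvalue Conditions of Order O(κs)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the time needed to approach an $s$-sparse parameter by minimizing a convex loss whose Hessian is given as $\mathbf X^\top\mathbf X$. Suppose that the Hessian is restricted Lipschitz and that its sparse eigenvalues of order $\lceil 10^4\kappa s\rceil$ lie in a known interval $[\mu,\kappa\mu]$. We construct a randomized Newton hard thresholding step that obeys a linear-quadratic error recursion of the form stated by Chen and Gu (KDD 2017), with any prescribed linear coefficient. Its expected time is $\widetilde O(\mathrm{nnz}(\mathbf X)+\kappa^5s^3)$, for every pattern of nonzeros in $\mathbf X$. Thus no power of the condition number multiplies the size of the data or the dimension. For smooth losses of linear predictors, when the curvature bounds hold globally, the method converges from every $s$-sparse starting point.

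## KEYWORDS

Sparsity Constrained Optimization; Newton's Method; Hard Thresholding; Input-Sparsity Time

## 1 INTRODUCTION

Many high-dimensional estimation problems are sparse in two ways. The unknown parameter $\boldsymbol\beta^*\in\mathbb R^d$ has only $s^*$ nonzero entries, and the $N\times d$ data matrix often has far fewer than $Nd$ nonzero entries. The first property motivates the problem

$$\min_{\boldsymbol\beta}F(\boldsymbol\beta)\quad\text{subject to}\quad\|\boldsymbol\beta\|_0\le s,\tag{1.1}$$

where $F$ is a convex loss and $s\ge s^*$. The second suggests a target for the running time, namely the time needed to read the nonzeros.

Chen and Gu [6] introduced fast Newton hard thresholding pursuit (FNHTP) for (1.1). Let $\mu$ and $L\le1$ be the restricted strong convexity and smoothness constants at level $2s+s^*$. Let $\kappa=L/\mu$, and let $\gamma$ be the restricted Lipschitz constant of the Hessian. Their main result, Theorem 5.5, states that

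$$\|\boldsymbol\beta^{(t+1)}-\boldsymbol\beta^*\|_2\le\psi_1\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|_2+\psi_2\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|_2^2+\frac{\alpha\sqrt s}{\mu}\|\nabla F(\boldsymbol\beta^*)\|_\infty,\tag{1.2}$$

where $1\le\alpha<2$, $\psi_1=\alpha L\big(4\sqrt{\log d/(3K_1)}/\mu+1/16\big)$ and $\psi_2=\kappa\gamma/(2\mu)$. An iteration samples $K_1K_2$ mini-batches of size $b$ and costs $O((N+bK_1K_2)d)$. The theorem takes $K_2\gtrsim\kappa$, and $\psi_1<1$ requires $K_1\gtrsim\kappa^2\log d$. The dimension is therefore multiplied by $\kappa^3$. Other methods have better dependence on $\kappa$, but on general sparse data their bounds still multiply $d$ or the input size by a power of $\kappa$.

In this paper we move the condition number into an additive term that is bounded independently of $N$ and $d$. All our guarantees assume curvature bounds at a level $\tilde s\ge10^4\kappa s$, with $\mu$ and $L$ known.

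- **Newton steps (Theorem 5.6).** If the Hessian is restricted Lipschitz and is given as $\mathbf X^\top\mathbf X$, we obtain (1.2) with any $\psi_1\in(0,1)$, with $\psi_2=O(\gamma/\mu)$, and with an absolute constant in place of $\alpha$. A step takes expected time $\widetilde O(\mathrm{nnz}(\mathbf X)+\kappa^5s^3)$. Nothing is assumed about individual mini-batches.
- **Global convergence (Theorem 5.3).** For smooth losses of linear predictors with global curvature bounds, each iteration halves the error bound until statistical precision is reached. If $\tilde s$ exceeds $\kappa s$ by a squared logarithm, an iteration costs $O(\mathrm{nnz}(\mathbf X))+\mathrm{poly}(\tilde s)$.
- **Constantly many passes (Corollary 6.2).** If, in addition, the columns are normalized, the noise is sub-Gaussian, and $\tilde s$ is larger by a further polylogarithmic factor, the whole run costs $O(\mathrm{nnz}(\mathbf X))+\widetilde O(\kappa\tilde sN)$.

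The condition on $\tilde s$ does not appear in [6]. However, (1.2) is false for FNHTP as stated, whether or not this condition is added (Proposition 4.1), so we use a different update. Our constants are large and have not been optimized.

Section 2 discusses earlier work, and Section 3 gives two examples. Section 4 describes the algorithm, Section 5 states its guarantees, and Section 6 applies them to statistical models. Section 7 concludes. The longer proofs are in the appendix.

**Notation** The matrix $\mathbf X$ has rows $\mathbf x_i^\top$, and $\mathrm{nnz}(\mathbf X)$ counts its nonzeros. Zero rows are discarded. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. The operator $\mathrm{HT}(\mathbf v,k)$ keeps $k$ entries of largest magnitude, and $\|\mathbf v\|_{(k)}=\|\mathrm{HT}(\mathbf v,k)\|_2$. Thus $\|\mathbf v\|_{(s)}\le\sqrt s\|\mathbf v\|_\infty$, and $\|\mathbf v\|_{(k)}\le\sqrt{k/s}\,\|\mathbf v\|_{(s)}$ for $k\ge s$. We put $\mathrm{sign}(0)=0$ and

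$$D(\boldsymbol\beta,\boldsymbol\beta')=F(\boldsymbol\beta)-F(\boldsymbol\beta')-\langle\nabla F(\boldsymbol\beta'),\boldsymbol\beta-\boldsymbol\beta'\rangle.$$

The symbol $\widetilde O$ hides logarithmic factors. Scalar arithmetic, rounding, logarithms, random draws and evaluations of a scalar loss derivative have unit cost.

## 2 RELATED WORK

**First-order Methods:** Iterative hard thresholding halves the error in $O(\kappa)$ gradient evaluations at sparsity $O(\kappa^2s^*)$ [9]. Adaptive regularization lowers the sparsity to $O(\kappa s^*)$ [3]. For the related task of matching the best sparse objective value, a small-set expansion hypothesis rules out any smaller power of $\kappa$ in polynomial time [16]. Accelerated homotopy needs $\widetilde O(\sqrt\kappa)$ gradients [17]. Stochastic methods [1, 12, 15] use fewer passes, under bounds on individual samples or mini-batches. Kelner et al. [13] obtain time $\widetilde O(Nd)$ for designs that contain a restricted isometry as a submatrix.

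The closest running times come from the matrix game solvers of Carmon, Jin, Sidford and Tian [4, 5]. For least squares over an $\ell_1$ ball, their bounds translate to $\widetilde O(\mathrm{nnz}(\mathbf X)+\sqrt{\kappa s\,n_{\max}\,\mathrm{nnz}(\mathbf X)})$, where $n_{\max}$ is the largest number of nonzeros in a row or column. This is already nearly linear when the nonzeros are evenly spread and $N,d\ge\kappa s$. A single dense row can bring back a polynomial factor. Our bound holds for all patterns and also covers nonquadratic losses.

**Second-order Methods:** Newton greedy pursuit [20] and Newton hard-thresholding pursuit [21] have local quadratic rates and use full gradients to select the support. FNHTP builds on the Neumann series estimator of [2]. For unconstrained regression, sketching and sparsification give time $\widetilde O(\mathrm{nnz}(\mathbf X))+\mathrm{poly}(d)$ [7, 10], which is useful when $N\gg d$. Our result is a high-dimensional counterpart, with $\mathrm{poly}(\kappa,s)$ in place of $\mathrm{poly}(d)$. We know of no earlier bound of this form under sparse eigenvalue conditions.

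Several ingredients are borrowed. The anchored gradient estimator follows [11], and restarts with shrinking radii follow [1, 12]. Activating a coordinate once its accumulated gradient is large is the mechanism of linearized Bregman iteration [19]. Lazy updates appear in [14], and separate treatment of the largest entries of a row appears in [8]. What we add is a decomposition, derived from restricted smoothness, into a small block that is evaluated exactly and a remainder that can be sampled uniformly. We then show that this suffices to maintain a working set of size $O(\kappa s)$.

## 3 ILLUSTRATIVE EXAMPLES OF SPARSITY CONSTRAINED OPTIMIZATION

Our basic solver handles losses of the form

$$F(\boldsymbol\beta)=\sum_{i=1}^N\phi_i(\mathbf x_i^\top\boldsymbol\beta)+\mathbf c^\top\boldsymbol\beta,\qquad\phi_i\text{ convex},\quad\phi_i'\text{ 1-Lipschitz}.\tag{3.1}$$

In the examples, $\mathbf u_i$ are the covariates, $y_i$ are the responses, and $\mathbf c=\mathbf 0$.

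**Example 3.1 (Sparse Linear Regression).** The loss $(2N)^{-1}\sum_i(\mathbf u_i^\top\boldsymbol\beta-y_i)^2$ has the form (3.1) with $\mathbf x_i=\mathbf u_i/\sqrt N$ and $\phi_i(t)=(t-y_i/\sqrt N)^2/2$.

**Example 3.2 (Sparse Generalized Linear Models).** Let $0\le\Phi''\le\alpha_u$ and

$$F(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\big[\Phi(\mathbf u_i^\top\boldsymbol\beta)-y_i\mathbf u_i^\top\boldsymbol\beta\big].\tag{3.2}$$

This has the form (3.1) with $\mathbf x_i=\sqrt{\alpha_u/N}\,\mathbf u_i$. Up to an additive constant, Example 3.1 is the case $\Phi(t)=t^2/2$.

The Newton model of a convex function with a factored Hessian also has the form (3.1). This is how we treat general losses.

## 4 THE PROPOSED ALGORITHM

We first show that sparse eigenvalues do not control the Neumann series used by FNHTP.

**Proposition 4.1.** *For every $s\ge1$, there is a convex quadratic satisfying the assumptions of [6], with $s^*=1$, $L=1$ and $\mu=1/4$, on which FNHTP violates (1.2) for all large $K_1$ and all $K_2$.*

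*Proof.* Let $m=2s+1$ and $d=2m+1$. Let $\mathbf v$ be the unit vector with $v_1=2^{-1/2}$ and all other entries $(4m)^{-1/2}$. Take $\mathbf H=\mathbf I-\mathbf v\mathbf v^\top$, $\boldsymbol\beta^*=\mathbf e_1$, and the single component $F(\boldsymbol\beta)=\frac12(\boldsymbol\beta-\mathbf e_1)^\top\mathbf H(\boldsymbol\beta-\mathbf e_1)$. Since $\|\mathbf v\|_{(m)}^2\le3/4$, the $m$-sparse eigenvalues lie in $[1/4,1]$. Also $\gamma=0$ and $\nabla F(\boldsymbol\beta^*)=\mathbf 0$.

Started at zero, FNHTP thresholds $\sum_{k=0}^{K_2}(\mathbf I-\mathbf H)^k\mathbf H\mathbf e_1=\mathbf H\mathbf e_1$, whose first entry is $1/2$. The new error is thus at least $1/2$. The right side of (1.2) tends to $\alpha/16<1/8$ as $K_1\to\infty$. ∎

Our method rests on the following observation.

**Proposition 4.2.** *Suppose $\|\mathbf X\mathbf v\|_2^2\le L\|\mathbf v\|_2^2$ for all $\tilde s$-sparse $\mathbf v$. Then each set $B_i=\{l:X_{il}^2>L/\tilde s\}$ has fewer than $\tilde s$ elements.*

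*Proof.* Otherwise take $S\subseteq B_i$ of size $\tilde s$ and $\mathbf v=(\mathbf x_i)_S$. Then $\|\mathbf X\mathbf v\|_2^2\ge\|\mathbf v\|_2^4>L\|\mathbf v\|_2^2$. ∎

A gradient difference for (3.1) has coordinates $\sum_ir_iX_{il}$. Between two sparse points, few rows can have a large $r_i$, and each row has few large entries. We evaluate these products exactly and sample the others.

**Definition 4.3.** Fix an anchor $\mathbf a$, a vector $\mathbf g$, a working set $A$, and a point $\mathbf w$ supported in $A$. Put

$$U=A\cup\mathrm{supp}(\mathbf a),\qquad r_i=\phi_i'(\mathbf x_i^\top\mathbf w)-\phi_i'(\mathbf x_i^\top\mathbf a).$$

Row $i$ is *heavy* if $\|(\mathbf x_i)_U\|_2^2>\mu/\tilde s$, and *light* otherwise. Its head $\mathbf x_i^{\rm hd}$ is $(\mathbf x_i)_{U\cup B_i}$ if it is heavy and $\mathbf 0$ if it is light. Its tail is $\mathbf x_i^{\rm tl}=\mathbf x_i-\mathbf x_i^{\rm hd}$. With independent $\chi_i\sim\mathrm{Bernoulli}(\pi)$, set

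$$\widehat{\mathbf g}=\mathbf g+\sum_ir_i\mathbf x_i^{\rm hd}+\frac1\pi\sum_i\chi_ir_i\mathbf x_i^{\rm tl}.\tag{4.1}$$

If $\mathbf g=\nabla F(\mathbf a)$, then $\mathbb E\widehat{\mathbf g}=\nabla F(\mathbf w)$. The estimate is accurate on $A$. Outside $A$ we use only its running sum, in which the sampling errors average out.

Given a confidence parameter $\ell\ge1$, define

$$\theta=\sqrt{\kappa s/\tilde s},\quad M=5000\kappa s,\quad J=\lceil4\cdot10^4\kappa\rceil,\quad\eta=\frac{100}{\mu J},\quad p=\frac{1000\,\theta\ell}{\kappa}.$$

**Algorithm 1** $\mathrm{Stage}(\mathbf a,\mathbf g,R)$

1. Set $h=R/\sqrt s$, $\lambda=\mu h/100$, $\mathbf w_0=\mathrm{HT}(\mathbf a,s)$, $A_0=\mathrm{supp}(\mathbf w_0)$ and $\mathbf z_0=\mathbf 0$.
2. For $j=0,\dots,J-1$:
   - If $|A_j|>M$, abort and return $\mathbf a$.
   - Apply Definition 4.3 at $(\mathbf w_j,A_j)$. With $\max\emptyset=0$, set
   $$\omega_j=1+\frac{\|\mathbf w_j-\mathbf a\|_2}{R}+\max_{i\text{ heavy}}\frac{|r_i|}{\sqrt\mu R}.$$
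   - If $\omega_0+\dots+\omega_j>3J$, abort and return $\mathbf a$.
   - Draw $\widehat{\mathbf g}_j$ from (4.1) with $\pi_j=\min\{1,p\,\omega_j\}$.
   - Set $\mathbf w_{j+1}=\mathbf w_j-\eta\big[(\widehat{\mathbf g}_j)_{A_j}+\lambda\,\mathrm{sign}(\mathbf w_j)\big]$.
   - Set $\mathbf z_{j+1}=\mathbf z_j+\eta(\widehat{\mathbf g}_j)_{A_j^c}$ and $A_{j+1}=A_j\cup\{l:|z_{j+1,l}|>h\}$.
3. Return $J^{-1}\sum_{j<J}\mathbf w_j$.

**Algorithm 2** Lazy Hard Thresholding Pursuit

1. Given an $s$-sparse $\boldsymbol\beta^{(0)}$, set $\mathbf a^{(0)}=\boldsymbol\beta^{(0)}$ and $R_0=4\|\nabla F(\boldsymbol\beta^{(0)})\|_{(2s)}/\mu$. If $R_0=0$, keep $\boldsymbol\beta^{(0)}$ as every iterate.
2. For $t=0,\dots,T-1$:
   - Set $R_t=2^{-t}R_0$ and $\mathbf a^+=\mathrm{Stage}(\mathbf a^{(t)},\nabla F(\mathbf a^{(t)}),R_t)$.
   - If $\|\mathrm{HT}(\mathbf a^+,s)-\boldsymbol\beta^{(t)}\|_2\le3R_t/2$, set $\mathbf a^{(t+1)}=\mathbf a^+$. Otherwise set $\mathbf a^{(t+1)}=\mathbf a^{(t)}$.
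   - Set $\boldsymbol\beta^{(t+1)}=\mathrm{HT}(\mathbf a^{(t+1)},s)$.
3. Return $\boldsymbol\beta^{(T)}$.

The acceptance test removes the need to know the noise level. For a general loss with $\nabla^2F(\boldsymbol\beta)=\mathbf X^\top\mathbf X$, our **Newton step** from $\boldsymbol\beta$ runs Algorithm 2, started at $\boldsymbol\beta$, on

$$Q(\mathbf w)=\tfrac12\|\mathbf X(\mathbf w-\boldsymbol\beta)\|_2^2+\nabla F(\boldsymbol\beta)^\top\mathbf w.\tag{4.2}$$

| Methods | Time to halve the error bound |
|---|---|
| Hard thresholding [3, 9] | $\kappa\,\mathrm{nnz}(\mathbf X)$ |
| Accelerated homotopy [17] | $\sqrt\kappa\,\mathrm{nnz}(\mathbf X)$ |
| Matrix games [4, 5] | $\mathrm{nnz}(\mathbf X)+\sqrt{\kappa s\,n_{\max}\,\mathrm{nnz}(\mathbf X)}$ |
| FNHTP, as claimed in [6] | $(N+b\kappa^3)d$ |
| Algorithm 2 | $\mathrm{nnz}(\mathbf X)+\kappa^2s\min\{N,\kappa^3s^2\}$ |

**Table 1:** Bounds for least squares, without logarithmic factors and under each method's own assumptions. Our bound is of interest when the input is large enough to dominate its second term.

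## 5 MAIN THEORY

Throughout, $\boldsymbol\beta^*$ is any fixed $s$-sparse vector, $\kappa=L/\mu$, and $\tilde s$ is an integer with

$$10^4\kappa s\le\tilde s\le d.\tag{5.1}$$

In particular $\theta\le1/100$, and the choice $s=s^*$ is allowed. Write

$$\mathcal E=\|\nabla F(\boldsymbol\beta^*)\|_{(s)}/\mu,\qquad W=\kappa\tilde s\min\{N,\kappa^2s\tilde s\}.$$

We begin with losses of the form (3.1).

**Assumption 5.1 (Restricted Smoothness).** $\|\mathbf X\mathbf v\|_2^2\le L\|\mathbf v\|_2^2$ whenever $\|\mathbf v\|_0\le\tilde s$.

**Assumption 5.2 (Restricted Strong Convexity).** $D(\boldsymbol\beta,\boldsymbol\beta')\ge\frac\mu2\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2$ whenever $\|\boldsymbol\beta-\boldsymbol\beta'\|_0\le\tilde s$.

**Theorem 5.3.** *Let $F$ have the form (3.1), and suppose that Assumptions 5.1 and 5.2 and condition (5.1) hold. Fix $\delta\in(0,1)$. Run Algorithm 2 from any $s$-sparse point with $\ell=\log(12dT/\delta)$. With probability at least $1-\delta$, for all $t\le T$,*

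$$\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|_2\le\max\{2^{-t}R_0,\ 1600\,\mathcal E\},$$

*where $R_0\le4\kappa\|\boldsymbol\beta^{(0)}-\boldsymbol\beta^*\|_2+6\mathcal E$. Each iteration takes expected time*

$$O\big((1+\theta\ell)\,\mathrm{nnz}(\mathbf X)+W\big).$$

**Remark 5.4.** The assumptions at one level imply those at lower levels, so we may always use $\tilde s=\lceil10^4\kappa s\rceil$. An iteration then costs $O(\ell\,\mathrm{nnz}(\mathbf X)+\kappa^5s^3)$. If a level $\tilde s\ge\kappa s\ell^2$ is available, the leading term becomes $O(\mathrm{nnz}(\mathbf X))$, the cost of one gradient.

For general losses we use the Hessian condition of [6].

**Assumption 5.5 (Restricted Lipschitz Hessian).** $F$ is twice continuously differentiable. For every $S$ with $|S|\le\tilde s$ and all $\boldsymbol\beta,\boldsymbol\beta'$ supported in $S$,

$$\big\|[\nabla^2F(\boldsymbol\beta)-\nabla^2F(\boldsymbol\beta')]_{S\times S}\big\|_2\le\gamma\|\boldsymbol\beta-\boldsymbol\beta'\|_2.$$

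**Theorem 5.6.** *Suppose that Assumption 5.5 and condition (5.1) hold. Let $\boldsymbol\beta$ be $s$-sparse, and let $\nabla^2F(\boldsymbol\beta)=\mathbf X^\top\mathbf X$ with $\mathbf X\in\mathbb R^{N\times d}$. Assume*

$$\mu\|\mathbf v\|_2^2\le\|\mathbf X\mathbf v\|_2^2\le L\|\mathbf v\|_2^2\quad\text{whenever }\|\mathbf v\|_0\le\tilde s.$$

*Fix $\psi_1,\delta\in(0,1)$, and take $T=\lceil\log_2(4\kappa/\psi_1)\rceil$ and $\ell=\log(12dT/\delta)$. The Newton step returns an $s$-sparse $\boldsymbol\beta^+$ such that, with probability at least $1-\delta$,*

$$\|\boldsymbol\beta^+-\boldsymbol\beta^*\|_2\le\psi_1\|\boldsymbol\beta-\boldsymbol\beta^*\|_2+\frac{800\gamma}{\mu}\|\boldsymbol\beta-\boldsymbol\beta^*\|_2^2+\frac{1600}{\mu}\|\nabla F(\boldsymbol\beta^*)\|_{(s)}.$$

*Given $\nabla F(\boldsymbol\beta)$ and $\mathbf X$, its expected time is $O\big(T[(1+\theta\ell)\,\mathrm{nnz}(\mathbf X)+W]\big)$.*

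**Remark 5.7.** Compared with (1.2), the quadratic coefficient no longer contains $\kappa$, and a smaller $\psi_1$ costs only logarithmically more. The eigenvalue bounds are needed only at the current iterate. The factored Hessian is also the basis of the cost bound in [6]. For (3.2), a factor is obtained by rescaling the rows of the design, in input-sparsity time.

## 6 IMPLICATIONS FOR SPECIFIC STATISTICAL ESTIMATION PROBLEMS

In a statistical model, the gradients at the anchors can be subsampled as well. Consider (3.2) with a fixed design, and write $\epsilon_i=y_i-\Phi'(\mathbf u_i^\top\boldsymbol\beta^*)$.

**Assumption 6.1.** Every column satisfies $\sum_iu_{il}^2\le N$. The $\epsilon_i$ are independent, and for a known $\sigma>0$ we have $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

Fix $T\ge1$ and $\delta\in(0,1)$, and set

$$\ell=\log(20NdT/\delta),\qquad R_*=\frac{10^4\sigma}{\mu}\sqrt{\frac{s\ell}N}.$$

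Modify Algorithm 2 in two ways. First, stop and return $\boldsymbol\beta^{(t)}$ as soon as $R_t<R_*$. Second, replace $\nabla F(\mathbf a^{(t)})$ by

$$\widetilde{\mathbf g}_t=\sum_i\phi_i'(\mathbf x_i^\top\mathbf a^{(t)})\Big[(\mathbf x_i)_{B_i}+\frac{\chi_i}{P_t}(\mathbf x_i)_{B_i^c}\Big],\qquad P_t=\min\Big\{1,\ 10^4\theta\ell+\frac{R_*^2}{R_t^2}\Big\},\tag{6.1}$$

with fresh $\chi_i\sim\mathrm{Bernoulli}(P_t)$.

**Corollary 6.2.** *Under Assumptions 5.1, 5.2 and 6.1 and condition (5.1), with probability at least $1-\delta$ the output satisfies*

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\max\Big\{\underbrace{2^{-T}R_0}_{\text{Optimization Error}},\ \underbrace{\frac{10^4\sigma}{\mu}\sqrt{\frac{s\ell}N}}_{\text{Statistical Error}}\Big\}.$$

*The expected time of the whole run is $O\big((1+T\theta\ell)\,\mathrm{nnz}(\mathbf X)+T\kappa\tilde sN\big)$. If $\tilde s\ge\kappa s\ell^2T^2$, this is $O(\mathrm{nnz}(\mathbf X)+T\kappa\tilde sN)$.*

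Take $s=s^*$, and let $N$, $T$ and $1/\delta$ be polynomial in $d$. The statistical error is then $O(\sigma\mu^{-1}\sqrt{s^*\log d/N})$, the rate sought in Corollaries 6.3 and 6.5 of [6].

For linear regression, Assumptions 5.1 and 5.2 are the usual sparse eigenvalue bounds. For other links, Assumption 5.2 is a global requirement, like its counterpart in [6]. It fails for the unregularized logistic loss, whose curvature vanishes at infinity. Theorem 5.6 still applies to that loss at iterates where its eigenvalue bounds hold.

## 7 CONCLUSIONS

Under sparse eigenvalue bounds of order $O(\kappa s)$, a Newton hard thresholding step with a factored Hessian can be computed in nearly input-sparsity time, plus a polynomial in $\kappa$ and $s$. We leave open whether that polynomial can be reduced to $(\kappa s)^2$, and whether a bound on column norms can replace restricted smoothness.

## A ANALYSIS OF ONE STAGE

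We use one external result, the Bernstein form of an inequality of Pinelis [18, Theorem 3.4].

**Lemma A.1.** *Let $(\mathbf S_k)$ be a martingale in a Euclidean space, started at zero. Suppose that, almost surely, its increments have norm at most $K$ and their conditional second moments sum to at most $V$. Then*

$$\mathbb P\big(\max_k\|\mathbf S_k\|_2>\sqrt{2V\ell}+K\ell\big)\le2e^{-\ell}.$$

In this section and the next, $F$ satisfies the hypotheses of Theorem 5.3. Write $\mathbf g^*=\nabla F(\boldsymbol\beta^*)$ and $D(\mathbf w)=D(\mathbf w,\boldsymbol\beta^*)$.

Every convex $\phi$ with 1-Lipschitz derivative satisfies

$$(\phi'(u)-\phi'(v))^2\le2\big[\phi(u)-\phi(v)-\phi'(v)(u-v)\big]\le(u-v)^2.$$

Summing over the rows gives

$$\sum_i\big(\phi_i'(\mathbf x_i^\top\mathbf w)-\phi_i'(\mathbf x_i^\top\boldsymbol\beta^*)\big)^2\le2D(\mathbf w)\le\|\mathbf X(\mathbf w-\boldsymbol\beta^*)\|_2^2.\tag{A.1}$$

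Any $\tilde s$ columns of $\mathbf X$ have operator norm at most $\sqrt L$, so

$$\|\nabla F(\mathbf w)-\mathbf g^*\|_{(\tilde s)}^2\le2LD(\mathbf w).\tag{A.2}$$

By (A.1) and the assumptions, squared column norms lie in $[\mu,L]$. Hence $\kappa\ge1$ and $N,d\le\mathrm{nnz}(\mathbf X)$.

Finally, $\mathrm{HT}(\mathbf a,s)$ is at least as close to $\mathbf a$ as $\boldsymbol\beta^*$ is. Since $M+s\le\tilde s$, it follows that

$$\|\mathrm{HT}(\mathbf a,s)-\boldsymbol\beta^*\|_2^2\le4\|\mathbf a-\boldsymbol\beta^*\|_2^2\le8D(\mathbf a)/\mu\quad\text{if }\|\mathbf a\|_0\le M.\tag{A.3}$$

**Lemma A.2.** *Let $\|\mathbf a\|_0\le M$ and $R>0$. Suppose that $D(\mathbf a)\le\mu R^2/8$ and $R\ge400\mathcal E$. With probability at least $1-12de^{-\ell}$, the call $\mathrm{Stage}(\mathbf a,\nabla F(\mathbf a),R)$ returns $\mathbf a^+$ with $D(\mathbf a^+)\le\mu R^2/32$. In all cases $\|\mathbf a^+\|_0\le M$.*

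*Proof.* The sets $A_j$ increase and contain $\mathrm{supp}(\mathbf w_j)$, so the first abort test gives the last claim.

Replace $F(\boldsymbol\beta)$ by $F(R\boldsymbol\beta)/(\mu R^2)$, $\mathbf X$ by $\mathbf X/\sqrt\mu$, and $\phi_i(t)$ by $\phi_i(R\sqrt\mu\,t)/(\mu R^2)$. The algorithm commutes with this rescaling, so we may assume $\mu=R=1$. Then

$$L=\kappa,\quad\eta J=100,\quad\eta\kappa\le\tfrac1{400},\quad h=s^{-1/2},\quad\lambda=\tfrac h{100},\quad\|\mathbf g^*\|_{(s)}\le\tfrac1{400}.$$

Let $S^*=\mathrm{supp}(\boldsymbol\beta^*)$, and let $S'$ index the $s$ largest entries of $\mathbf g^*$. Thus $|g_l^*|\le h/400$ for $l\notin S'$. Define

$$\boldsymbol\Delta_j=\mathbf w_j-\boldsymbol\beta^*,\quad\mathbf g_j=\nabla F(\mathbf w_j),\quad\boldsymbol\xi_j=\widehat{\mathbf g}_j-\mathbf g_j,\quad E_j=D(\mathbf w_j)+D(\mathbf a),$$

$$\Lambda_n=\eta\sum_{j<n}D(\mathbf w_j),\qquad\boldsymbol\zeta_n=\eta\sum_{j<n}(\mathbf g_j)_{A_j^c}.$$

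By (A.3), $\|\boldsymbol\Delta_0\|_2\le1$. If $n\le J$ and $\Lambda_n\le3$, then

$$\eta\sum_{j<n}E_j\le3+100/8\le16.\tag{A.4}$$

Whenever $|A_j|\le M$, (A.1) and Assumption 5.2 give, for the residual vector $\mathbf r$ at step $j$,

$$\|\mathbf r\|_2^2\le4E_j,\qquad\|\mathbf w_j-\mathbf a\|_2^2\le4E_j,\qquad\|\boldsymbol\Delta_j\|_2^2\le2E_j.\tag{A.5}$$

**Step 1: sampling error on the working set.** We have $\boldsymbol\xi_j=\sum_i(\chi_i/\pi_j-1)r_i\mathbf x_i^{\rm tl}$. This vanishes if $\pi_j=1$, so assume $\pi_j=p\omega_j\ge p$. Each random factor is centered, and its magnitude and variance are at most $1/\pi_j$.

Only light rows contribute on $A_j$, and they satisfy

$$\|(\mathbf x_i)_{A_j}\|_2\le\tilde s^{-1/2},\qquad|r_i|\le\tilde s^{-1/2}\|\mathbf w_j-\mathbf a\|_2.\tag{A.6}$$

Conditionally on the earlier steps, Lemma A.1 therefore applies with $V=4E_j/(p\tilde s)$ and $K=2\sqrt{E_j}/(p\tilde s)$. Put $q=\ell/(p\tilde s)=\theta/(1000s)\le10^{-5}$. Except with probability $2e^{-\ell}$,

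$$\|(\boldsymbol\xi_j)_{A_j}\|_2\le(\sqrt{8q}+2q)\sqrt{E_j}\le\sqrt{E_j}/100.\tag{A.7}$$

**Step 2: accumulated error outside the working set.** Fix a coordinate $l$. A heavy row has $|x_{il}^{\rm tl}|\le\sqrt{\kappa/\tilde s}$ and $|r_i|\le\omega_j$. For light rows we use (A.6) and $\sum_iX_{il}^2\le\kappa$. Together with (A.5), this gives

$$\max_i|r_ix_{il}^{\rm tl}|\le\omega_j\sqrt{\kappa/\tilde s},\qquad\sum_i(r_ix_{il}^{\rm tl})^2\le8\kappa E_j/\tilde s.$$

Reveal the coins one at a time. Then

$$z_{n,l}-\zeta_{n,l}=\eta\sum_{j<n}\xi_{j,l}\mathbb 1\{l\notin A_j\}$$

is a martingale observed at the ends of steps. Stop it before step $j$ if the algorithm aborts or if $\Lambda_{j+1}>3$. Both events are determined before the coins of step $j$ are drawn. By (A.4), the stopped martingale satisfies Lemma A.1 with

$$K=\frac\eta p\sqrt{\frac\kappa{\tilde s}}=\frac{\eta\kappa h}{1000\ell},\qquad V=\frac{128\,\eta\kappa}{p\tilde s}\le\frac{h^2}{1000\ell}.$$

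Except with probability $2e^{-\ell}$, it stays within $h/4$ of zero.

Since $J\le4\tilde s+1\le5d$, the conclusions of Steps 1 and 2 hold for all executed steps and all coordinates with probability at least $1-12de^{-\ell}$. We work on this event.

We prove by induction on $n=0,\dots,J-1$ that step $n$ does not abort and that $\Lambda_{n+1}\le3$. Assume this for all earlier steps. Then $\Lambda_n\le3$, (A.7) holds for $j<n$, and

$$\|\mathbf z_j-\boldsymbol\zeta_j\|_\infty\le h/4\quad\text{for }j\le n.\tag{A.8}$$

**Step 3: the working set stays small.** Let $l\in A_n\setminus(A_0\cup S')$. Its accumulator was frozen on entry, so $|z_{n,l}|>h$. By (A.8) and $100|g_l^*|\le h/4$,

$$\eta\sum_{j<n}|g_{j,l}-g_l^*|\ge h/2.$$

For any set $S$ of at most $\tilde s$ such coordinates, Cauchy–Schwarz and (A.2) yield

$$\frac{|S|}{4s}\le100\,\eta\sum_{j<n}\|(\mathbf g_j-\mathbf g^*)_S\|_2^2\le200\kappa\Lambda_n\le600\kappa.$$

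Thus $|S|\le2400\kappa s<\tilde s$, so there are at most $2400\kappa s$ such coordinates in total. Hence $|A_n|\le2s+2400\kappa s\le M$.

**Step 4: delayed activation costs little.** We claim that

$$|\langle\boldsymbol\zeta_n,\boldsymbol\beta^*\rangle|\le3/2.\tag{A.9}$$

This is trivial for $n=0$. Otherwise, for $l\in S^*\setminus A_0$, let $j(l)$ be the last $j<n$ with $l\notin A_j$. Then $|z_{j(l),l}|\le h$ and $\zeta_{n,l}=\zeta_{j(l),l}+\eta g_{j(l),l}$. By (A.8) and (A.2),

$$\|(\boldsymbol\zeta_n)_{S^*}\|_2\le\frac54+\Big(\eta^2\sum_{j<n}\|(\mathbf g_j)_{S^*}\|_2^2\Big)^{1/2}\le\frac54+\Big(4\eta\kappa\Lambda_n+\frac{200\eta}{400^2}\Big)^{1/2}\le\frac32.$$

The vector $\boldsymbol\zeta_n$ vanishes on $A_0$, and $\|\boldsymbol\beta^*_{A_0^c}\|_2\le\|\boldsymbol\Delta_0\|_2\le1$. This proves (A.9).

**Step 5: descent.** Fix $j<n$. For $l\notin S^*\cup S'$, we have $\Delta_{j,l}=w_{j,l}$ and $|g_l^*|\le\lambda$, so $(g_l^*+\lambda\,\mathrm{sign}(w_{j,l}))\Delta_{j,l}\ge0$. On $S^*\cup S'$, the vector $\mathbf g^*+\lambda\,\mathrm{sign}(\mathbf w_j)$ has norm at most $\sqrt2(\frac1{400}+\frac1{100})\le\frac1{50}$. Moreover,

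$$\langle\mathbf g_j-\mathbf g^*,\boldsymbol\Delta_j\rangle=D(\mathbf w_j,\boldsymbol\beta^*)+D(\boldsymbol\beta^*,\mathbf w_j)\ge D(\mathbf w_j)+\tfrac12\|\boldsymbol\Delta_j\|_2^2.$$

Since $x^2/2-x/50\ge-1/5000$, we obtain

$$\langle\mathbf g_j+\lambda\,\mathrm{sign}(\mathbf w_j),\boldsymbol\Delta_j\rangle\ge D(\mathbf w_j)-1/5000.$$

Let $\mathbf v_j=(\widehat{\mathbf g}_j)_{A_j}+\lambda\,\mathrm{sign}(\mathbf w_j)$ be the update direction. Outside $A_j$ we have $\boldsymbol\Delta_j=-\boldsymbol\beta^*$. Hence (A.5) and (A.7) give

$$\langle\mathbf v_j,\boldsymbol\Delta_j\rangle\ge D(\mathbf w_j)-\frac1{5000}+\langle(\mathbf g_j)_{A_j^c},\boldsymbol\beta^*\rangle-\frac{\sqrt2}{100}E_j.$$

By (A.2) and (A.7),

$$\|\mathbf v_j\|_2\le\sqrt{2\kappa E_j}+\frac{\sqrt{E_j}}{100}+\sqrt{\frac Ms}\Big(\frac1{400}+\frac1{100}\Big)\le\sqrt{3\kappa E_j}+\sqrt\kappa.$$

Now sum the identity

$$\tfrac12\|\boldsymbol\Delta_{j+1}\|_2^2=\tfrac12\|\boldsymbol\Delta_j\|_2^2-\eta\langle\mathbf v_j,\boldsymbol\Delta_j\rangle+\tfrac{\eta^2}2\|\mathbf v_j\|_2^2$$

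over $j<n$. Using (A.4) and (A.9),

$$\frac12\|\boldsymbol\Delta_n\|_2^2+\Lambda_n\le\frac12+\frac1{50}+\frac32+\frac{16\sqrt2}{100}+\eta\kappa(48+100)<3.$$

By Step 3 and (A.1), $\eta D(\mathbf w_n)\le\frac{\eta\kappa}2\|\boldsymbol\Delta_n\|_2^2\le\frac12\|\boldsymbol\Delta_n\|_2^2$. Therefore $\Lambda_{n+1}\le3$.

It remains to check the second abort test. By (A.5), $\omega_j\le1+4\sqrt{E_j}$, and by (A.4), $\sum_{j\le n}E_j\le0.16J$. Cauchy–Schwarz gives $\sum_{j\le n}\omega_j\le2.6J$. This completes the induction.

By convexity, $D(\mathbf a^+)\le\Lambda_J/100\le3/100\le1/32$. ∎

## B RUNNING TIME OF ONE STAGE

**Lemma B.1.** *After a single preprocessing step of cost $O(\mathrm{nnz}(\mathbf X))$, every call $\mathrm{Stage}(\mathbf a,\mathbf g,R)$ with $\|\mathbf a\|_0\le M$ takes expected time*

$$O\big(\theta\ell\,\mathrm{nnz}(\mathbf X)+\min\{\mathrm{nnz}(\mathbf X),N\tilde s\}+\|\mathbf g\|_0+W\big).$$

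*Proof.* Store $\mathbf X$ by rows and by columns, list the sets $B_i$, and allocate arrays of lengths $N$ and $d$. Each call records the cells that it writes and clears them at the end. After the first abort test, $|U|\le2M\le\tilde s$.

*Finding heavy rows.* When a column enters $U$, scan it once. Append each nonzero to a list for its row, and add its square to a counter for that row. A row becomes heavy when its counter exceeds $\mu/\tilde s$. The total cost is $O(\min\{\mathrm{nnz}(\mathbf X),N\tilde s\})$.

*Heads.* The counters sum to at most $2ML$, so at most $\min\{N,2M\kappa\tilde s\}$ rows are heavy. By Proposition 4.2, the stored lists give $r_i$ and $r_i\mathbf x_i^{\rm hd}$ in time $O(\tilde s)$ for each of them. Operations on $\mathbf w_j$ and $\mathbf a$ also cost $O(\tilde s)$ per step. Over $J$ steps the total is $O(W)$.

*Tails.* Generate the sampled indices by geometric jumps. A sampled row is processed in time proportional to its number of nonzeros, including the computation of $r_i$. Step $j$ thus has conditional expected cost $O(1+\pi_j\mathrm{nnz}(\mathbf X))$. The second abort test ensures $\sum_j\pi_j\le3pJ=O(\theta\ell)$.

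*Activation.* For $l\notin A_j$, store the accumulator as $z_{j,l}=j\eta g_l+\bar z_l$. The number $\bar z_l$ changes only when a head or a sampled tail touches column $l$.

Keep a doubly linked list for each of the $J$ steps. At the end of a step $j$ that touches $l$, solve a linear inequality to find the first $j'\in(j,J]$ with $|j'\eta g_l+\bar z_l|>h$. Remove $l$ from its old list, and insert it in list $j'$ if such a $j'$ exists. Do the same initially for the coordinates of $\mathrm{supp}(\mathbf g)\setminus A_0$. Then $A_{j+1}\setminus A_j$ is list $j+1$. This costs $O(J+\|\mathbf g\|_0)$, plus $O(1)$ for each entry already processed. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 5.3

Let $e_0=\|\boldsymbol\beta^{(0)}-\boldsymbol\beta^*\|_2$ and $G=\|\nabla F(\boldsymbol\beta^{(0)})-\mathbf g^*\|_{(2s)}/\mu$. Since $\boldsymbol\beta^{(0)}-\boldsymbol\beta^*$ is $2s$-sparse,

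$$D(\boldsymbol\beta^{(0)},\boldsymbol\beta^*)+D(\boldsymbol\beta^*,\boldsymbol\beta^{(0)})\le\mu Ge_0.$$

Each term on the left is at least $\mu e_0^2/2$. This gives the first two bounds below, and the triangle inequality gives the third:

$$e_0\le G,\qquad D(\boldsymbol\beta^{(0)})\le\mu G^2/2,\qquad|G-R_0/4|\le\sqrt2\,\mathcal E.\tag{C.1}$$

By (A.1) and (A.2), $G\le\kappa e_0$, so $R_0\le4\kappa e_0+6\mathcal E$. If $R_0=0$, (C.1) proves the error bound. Assume therefore that $R_0>0$.

Let $t^*$ be the first index with $R_{t^*}<400\mathcal E$, allowing $t^*=\infty$. If $t^*\ge1$, then $G\le R_0/2$, and

$$D(\mathbf a^{(t)})\le\mu R_t^2/8\tag{C.2}$$

holds at $t=0$. Suppose that it holds at some $t<\min\{t^*,T\}$. By Lemma A.2, with conditional probability at least $1-\delta/T$, we have $D(\mathbf a^+)\le\mu R_{t+1}^2/8$. By (A.3), the points $\boldsymbol\beta^{(t)}$ and $\mathrm{HT}(\mathbf a^+,s)$ are then within $R_t$ and $R_t/2$ of $\boldsymbol\beta^*$, so $\mathbf a^+$ is accepted. Thus, with probability at least $1-\delta$, the error is at most $R_t$ for every $t\le\min\{t^*,T\}$.

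If $t^*\le T$, the error at time $t^*$ is therefore at most $400\mathcal E$. For $t^*=0$, the same bound follows from (C.1). After time $t^*$, the acceptance test limits the total movement to

$$\tfrac32\sum_{t\ge t^*}R_t=3R_{t^*}\le1200\,\mathcal E.$$

This proves the error bound. A full gradient costs $O(\mathrm{nnz}(\mathbf X))$, and thresholding takes linear time by selection. Lemma B.1 gives the time bound. ∎

### C.2 Proof of Theorem 5.6

The model $Q$ in (4.2) has the form (3.1) and satisfies Assumptions 5.1 and 5.2. Put $\boldsymbol\Delta=\boldsymbol\beta^*-\boldsymbol\beta$. Then

$$\nabla Q(\boldsymbol\beta^*)-\nabla F(\boldsymbol\beta^*)=\int_0^1\big[\nabla^2F(\boldsymbol\beta)-\nabla^2F(\boldsymbol\beta+t\boldsymbol\Delta)\big]\boldsymbol\Delta\,dt.$$

Apply Assumption 5.5 to the union of $\mathrm{supp}(\boldsymbol\beta)$, $\mathrm{supp}(\boldsymbol\beta^*)$ and any $s$ further indices. This gives

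$$\mathcal E_Q:=\|\nabla Q(\boldsymbol\beta^*)\|_{(s)}/\mu\le\mathcal E+\frac\gamma{2\mu}\|\boldsymbol\Delta\|_2^2.$$

Theorem 5.3, applied to $Q$, yields the time bound and

$$\|\boldsymbol\beta^+-\boldsymbol\beta^*\|_2\le4\kappa2^{-T}\|\boldsymbol\Delta\|_2+1600\,\mathcal E_Q.$$

Since $4\kappa2^{-T}\le\psi_1$, the claim follows. ∎

### C.3 Proof of Corollary 6.2

Put $\nu=\sigma\sqrt{\ell/N}$ and $\rho_{il}=X_{il}^2\mathbb 1\{l\notin B_i\}/\alpha_u$. Squared column norms lie in $[\mu,\alpha_u]$, so $\sum_i\rho_{il}\le1$ and $\rho_{il}\le\kappa/\tilde s\le\theta^2$.

Assumption 6.1 implies $\mathbb E\exp(\epsilon_i^2/(4\sigma^2))\le\sqrt2$. By independence and Jensen's inequality,

$$\mathbb E\exp\Big(\frac{\sum_i\rho_{il}\epsilon_i^2}{4\sigma^2\theta^2}\Big)\le2^{1/(2\theta^2)}.$$

Markov's inequality and the sub-Gaussian tail bound show that, except with probability $(3d+2N)e^{-\ell}$,

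$$\|\mathbf g^*\|_\infty\le\sqrt2\,\nu,\qquad\max_i|\epsilon_i|\le\sigma\sqrt{2\ell},\qquad\max_l\sum_i\rho_{il}\epsilon_i^2\le\sigma^2(2+4\theta^2\ell).\tag{C.3}$$

Fix noise satisfying (C.3). Then $\mathcal E\le\sqrt2\cdot10^{-4}R_*$. If $R_0<R_*$, (C.1) shows that the initial error is at most $R_*$. Otherwise (C.2) holds at $t=0$.

Suppose that (C.2) holds at an executed stage $t$. Let $\Gamma=\mu R_t/\sqrt s$, so that $\nu=10^{-4}\Gamma R_*/R_t\le10^{-4}\Gamma$. Fix $l$, and put

$$f_i=\phi_i'(\mathbf x_i^\top\mathbf a^{(t)})X_{il}\mathbb 1\{l\notin B_i\}.$$

Add and subtract $\phi_i'(\mathbf x_i^\top\boldsymbol\beta^*)=-\epsilon_i/\sqrt{\alpha_uN}$. By (A.1) and (C.2), the vector $(f_i)$ is the sum of a vector of norm at most $\theta\Gamma/2$ and a vector whose entries have magnitude $\sqrt{\rho_{il}/N}\,|\epsilon_i|$. Hence (C.3) gives

$$\max_i|f_i|\le\theta\Gamma,\qquad\sum_if_i^2\le\theta^2\Gamma^2+4\nu^2/\ell.$$

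Let $\mathbf e=\widetilde{\mathbf g}_t-\nabla F(\mathbf a^{(t)})$. If $P_t=1$, then $\mathbf e=\mathbf 0$. Otherwise Lemma A.1 shows that, except with probability $2de^{-\ell}$,

$$\|\mathbf e\|_\infty\le\sqrt{\frac{2\theta^2\ell\Gamma^2+8\nu^2}{P_t}}+\frac{\theta\ell\Gamma}{P_t}\le\Big(\sqrt{2\cdot10^{-6}+8\cdot10^{-8}}+10^{-4}\Big)\Gamma\le\frac\Gamma{500}.$$

The function $\widetilde F(\boldsymbol\beta)=F(\boldsymbol\beta)+\mathbf e^\top\boldsymbol\beta$ has the form (3.1) and the same divergence $D$. Its gradient at $\mathbf a^{(t)}$ is $\widetilde{\mathbf g}_t$, and

$$\|\nabla\widetilde F(\boldsymbol\beta^*)\|_{(s)}\le\sqrt s\,(\sqrt2\,\nu+\Gamma/500)\le\mu R_t/400.$$

Lemma A.2 therefore applies to $\widetilde F$, conditionally on $\mathbf e$. As in C.1, the output is accepted and (C.2) holds at $t+1$. The total failure probability is at most $(3d+2N+14dT)e^{-\ell}\le\delta$. At termination, (A.3) gives the stated error.

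Evaluating (6.1) takes expected time $O(N\tilde s+P_t\,\mathrm{nnz}(\mathbf X))$, which also bounds $\mathbb E\|\widetilde{\mathbf g}_t\|_0$. The radii halve and stay at least $R_*$, so $\sum_tP_t\le10^4T\theta\ell+4/3$. Lemma B.1 and $W\le\kappa\tilde sN$ give the total time. ∎
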